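# Optimal Scales for GPTQ: NP-Hard in a Fixed Basis, Polynomial after a Random Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit post-training quantization (PTQ) selects a scale and then rounds the weights with an error-correction method such as GPTQ. For round-to-nearest (RTN), the best scale can be computed exactly, because RTN has few distinct outputs as the scale varies. For GPTQ, this scale is only a surrogate. We determine the complexity of finding the best scale for GPTQ itself. In a fixed basis, GPTQ can have $2^{D-5}$ outputs on $D$ weights, and its best error is NP-hard to approximate within $D^{1-\varepsilon}$, even at 2 bits and bounded condition number. Our main result is that one Haar-random rotation removes this obstruction **for every input**. With the usual damping, $B$-bit GPTQ then has $O(2^BD\log D)$ outputs in expectation over all positive scales, clipping included. This is within a logarithm of RTN. Without damping, the expectation is still polynomial, uniformly over all positive definite Hessians. A sweep therefore finds the globally optimal scale of the rotated layer in expected polynomial time. The result extends to Qronos and, on bounded parameter ranges, to any fixed number of group scales or codebook levels.

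## 1 Introduction

A PTQ pipeline makes two decisions for each output channel: the scale of the grid, and the grid point assigned to each weight. At low bit-widths, the second decision is usually made by GPTQ [2] or a successor such as Qronos [3]. These methods round one weight at a time and adjust the remaining weights to absorb the error. The scale one wants is thus the one that minimizes the error *after* this procedure.

Amboage et al. [1] solved the corresponding problem for RTN. Their algorithm, PiSO, uses the fact that the RTN assignment of $D$ weights to $L$ levels changes at most $D(L-1)$ times as the scale varies. To combine PiSO with error correction, they let RTN stand in for the assignments that GPTQ has yet to make, and they leave a sharper analysis of this combination to future work. The difficulty is feedback. Each assignment moves the thresholds of all later weights, so the number of cases can multiply at every step.

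We show that this growth really occurs and makes the problem intractable. We then show that a random rotation prevents it, whatever the weights and calibration data.

**Contributions.** We prove that:

1. After a Haar rotation, the optimal channel-wise scale for GPTQ or Qronos is computable in expected polynomial time for every layer. With standard damping, the number of cases is nearly linear in $D$ (Theorem 1).
2. Exact joint optimization extends to a fixed number of group scales or codebook levels (Theorem 2). In other bases, a small random column rescaling gives a weaker polynomial bound (Proposition 3).
3. Without randomization, the problem is NP-hard to approximate within $D^{1-\varepsilon}$. PiSO achieves $O(D)$ on the same class of instances (Theorem 4).
4. After rotation, the RTN surrogate and any fixed grid search can still lose an unbounded factor (Proposition 5).

## 2 Background and Related Work

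**Notation.** Output channels can be treated separately, so we fix one weight vector $\mathbf w\in\mathbb R^D$, with $D\ge3$. The grid $\mathbb G$ has $L\ge2$ points and contains $0$. It is normalized so that consecutive points are at least $1$ apart. Let $g$ be its largest absolute value, so that $L-1\le2g$. For signed $B$-bit integers, $g=2^{B-1}$.

We write $\lfloor\cdot\rceil$ for rounding to $\mathbb G$, with ties broken towards zero. This operation includes clipping. A set of reals is *separated* if its points have absolute value at least $1/2$ and are at least $1$ apart. The midpoints of consecutive grid points form a separated set $\mathbb M\subset[-g,g]$.

The matrix $\mathbf H\succ0$ is the Hessian used for error correction, and $\|\mathbf x\|_{\mathbf H}^2=\mathbf x^\top\mathbf H\mathbf x$. Unmarked norms are Euclidean or spectral, and $C$ denotes absolute constants. Set

$$\kappa=\frac{\lambda_{\max}(\mathbf H)}{\lambda_{\min}(\mathbf H)},\qquad \bar\kappa=\frac{\operatorname{tr}\mathbf H}{D\,\lambda_{\min}(\mathbf H)}.$$

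*Standard damping* takes $\mathbf H=\mathbf H_0+0.01(\operatorname{tr}\mathbf H_0/D)\mathbf I$, where $\mathbf H_0\neq0$ is the Gram matrix of the calibration activations. It ensures $\bar\kappa\le101$ and $\kappa\le101D$ for all data. Running times count exact arithmetic operations, comparisons and roundings.

**Greedy rounding.** At step $i$, GPTQ fixes the first $i-1$ quantized weights and minimizes the $\mathbf H$-distance to $\mathbf w$ over the others. It then rounds coordinate $i$ of the minimizer. Write $\mathbf H=\mathbf F^\top\boldsymbol\Lambda\mathbf F$, with $\mathbf F$ unit lower triangular and $\boldsymbol\Lambda$ diagonal, and let $\mathbf v=\mathbf F\mathbf w$. At scale $s>0$, the *codes* are

$$q_i=\lfloor y_i\rceil,\qquad y_i=\frac{v_i}{s}-\sum_{j<i}F_{ij}q_j, \tag{1}$$

and the error is

$$E(s)=\|\mathbf w-s\,\mathbf q(s)\|_{\mathbf H}^2=s^2\sum_i\Lambda_i(y_i-q_i)^2. \tag{2}$$

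This is the known description of GPTQ as a clipped nearest-plane algorithm [4–6]. Our goal is to minimize $E$ over all $s>0$.

**Rotations.** Replacing $(\mathbf w,\mathbf H)$ by $(\mathbf U\mathbf w,\mathbf U\mathbf H\mathbf U^\top)$ for an orthogonal $\mathbf U$ preserves the unquantized layer. QuIP [4] and QuaRot [7] use structured random rotations to suppress outliers. The Haar distribution is their usual idealization, and Li [8] studies its effect on GPTQ at high rate. We use it for a different purpose, which is to make an optimization problem tractable.

**Scale selection.** Exact solvers exist for the data-free objective [9, 10] and for the data-aware RTN objective [1]. Von Berg et al. [11] derive a limiting RTN landscape for Gaussian weights and examine GPTQ experimentally, using searched scales. Beacon [12] and JARQ [13] refine scales and codes together, without global guarantees. We know of no earlier polynomial-time exact solver, or hardness result, for (2). Hardness of choosing the codes freely does not settle the question, since in (2) a single real number determines them all.

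**Counting pieces.** Enumerating the parameter regions on which an algorithm behaves identically is an established technique. Our sweep is an instance of the execution-graph approach of Balcan et al. [14], and our contribution is the bound on its size. Gupta and Roughgarden [15] study transition points of greedy algorithms on perturbed inputs. Bonifas and Dadush [16] bound the number of lattice Voronoi cells crossed by a randomly shifted segment. In our setting the grid is finite, and the weights and Hessian rotate together, so the segment is not random independently of the cells. We count crossings one coordinate at a time, using estimates of Crofton type (see [17]).

## 3 Methods

We begin with one scale per channel, then treat several parameters, and finally discuss other pipelines. Proofs are in Appendix B.

### 3.1 Optimal Channel-wise Scales under Error Correction

**Piecewise-constant structure.** A *piece at level $i$* is a nonempty set consisting of all scales that produce a given prefix $(q_1,\dots,q_i)$. On a piece at level $i-1$, the input $y_i$ in (1) is continuous and monotone in $s$. By induction, every piece is an interval, possibly a single point.

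Let $N_i$ be the number of pieces at level $i$, with $N_0=1$ and $N=N_D$. By the intermediate value theorem,

$$N_i-N_{i-1}\le\#\{(J,m):\ J\text{ a piece at level }i-1,\ m\in\mathbb M,\ y_i=m\text{ somewhere on }J\}. \tag{3}$$

For illustration, take the example of [1], with $\mathbf w=(1,2)$, $\mathbf H=\begin{pmatrix}9&3\\3&2\end{pmatrix}$ and $\mathbb G=\{-1,0,1\}$. As $s$ decreases through $7$, $2$ and $7/4$, GPTQ outputs $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$. The second code changes three times, whereas under RTN it changes once.

**Sweeping the pieces.** On a final piece with codes $\mathbf q$,

$$E(s)=\mathbf w^\top\mathbf H\mathbf w-2s\alpha+s^2\beta,\qquad\alpha=\mathbf q^\top\mathbf H\mathbf w,\quad\beta=\mathbf q^\top\mathbf H\mathbf q. \tag{4}$$

Algorithm 1 (Appendix A) builds the pieces level by level and minimizes each quadratic in closed form, as in [1]. Its cost is governed by $N$.

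**Theorem 1 (Optimal scales after rotation).** *Fix any $\mathbf w\in\mathbb R^D$ and any $\mathbf H\succ0$. Let $\mathbf U$ be Haar distributed on the orthogonal group, and run GPTQ on $(\mathbf U\mathbf w,\mathbf U\mathbf H\mathbf U^\top)$. The number $N$ of distinct outputs over all $s\in(0,\infty)$ satisfies*

$$\mathbb E N\le C\,gD\,\min\left\{\sqrt\kappa,\ \ \sqrt{\bar\kappa}\,\ln D,\ \ D\ln(2\kappa),\ \ D^2\ln L\right\}.$$

*For every $\mathbf U$, Algorithm 1 computes $\inf_{s>0}E(s)$ for the rotated layer exactly. It returns a minimizer if one exists, and otherwise a scale within any prescribed tolerance of the infimum. After an $O(D^3)$ setup shared by all channels, it uses $O((N+D)D^{\omega-1})$ operations, where $\omega\in(2,3]$ is any achievable matrix multiplication exponent.*

With standard damping, every layer therefore has $O(2^BD\log D)$ pieces in expectation. The expected cost is $O(2^BD^\omega\log D)$ per channel. The last entry in the minimum does not involve the weights or the Hessian at all.

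For $\mathbf H=\mathbf I$ and an integer grid, GPTQ is RTN and almost surely has more than $(g-1)D$ pieces. The count is thus optimal for bounded $\kappa$, and optimal up to $\log D$ under standard damping.

**Why rotation helps.** Let $\mathbf u_1,\dots,\mathbf u_D$ be the rows of $\mathbf U$. Let $V_i=\operatorname{span}(\mathbf u_i,\dots,\mathbf u_D)$, which has dimension $n_i=D-i+1$. Let $\mathbf P_i$ be the $\mathbf H$-orthogonal projector onto $V_i$. In the original coordinates, the minimization at step $i$ is projection onto $V_i$. Hence

$$y_i=\Big\langle\mathbf u_i,\ \mathbf P_i\Big(\frac{\mathbf w}{s}-\sum_{j<i}q_j\mathbf u_j\Big)\Big\rangle. \tag{5}$$

The space $V_i$ is the orthogonal complement of $\mathbf u_1,\dots,\mathbf u_{i-1}$. These rows therefore determine $\mathbf P_i$. By induction, they also determine the first $i-1$ codes *at all scales simultaneously*. Given them, $\mathbf u_i$ is uniform on the unit sphere of $V_i$.

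So $y_i$ is a fresh random projection of a curve that is already fixed. The curve may have very many jumps, but jumps occur only at existing boundaries. New boundaries come from its continuous motion, whose velocity in $1/s$ is $\mathbf P_i\mathbf w$ on every piece. We show that, except in the last two steps, the expected number of new pieces has a bound independent of the number of old ones. It then remains to estimate $\|\mathbf P_i\|$.

### 3.2 Group-wise Quantization and Codebooks

Suppose that coordinate $i$ is rounded to the nearest of the levels $c_{i,1}(\theta)<\dots<c_{i,L}(\theta)$. The parameter $\theta$ ranges over a polytope $\Theta\subset\mathbb R^K$ contained in an axis-parallel cube of side $R$. We assume that:

- each level is affine in $\theta$, with gradient of $\ell_1$-norm at most $1$;
- each coordinate has a level that is identically zero;
- consecutive levels differ by at least $\Delta>0$ on $\Theta$.

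Group scales $s_1,\dots,s_K\in[s_-,s_+]$ fit this model, with $\theta_k=gs_k$ and $R/\Delta=gs_+/s_-$. So does a lookup table whose nonzero levels are the parameters.

**Theorem 2 (Several parameters).** *After a Haar rotation, the number $N$ of distinct GPTQ assignments over $\Theta$ satisfies*

$$\mathbb EN\le L^3e^K\Big(1+\frac{64D\sqrt\kappa\,R}{\sqrt K\,\Delta}\Big)^K.$$

*Moreover, for every $\mathbf H\succ0$ and $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*

$$N\le\frac{L^3e^K}{\delta}\Big(1+\frac{CD^3R}{\delta\Delta}\Big)^K.$$

*The infimum of the error over $\Theta$ can be computed with $DLN$ linear feasibility tests and $N$ convex quadratic programs, each in $K$ variables.*

For fixed $K$ and polynomially bounded $R/\Delta$, this gives a polynomial algorithm. It retains all cross-group interactions and all error feedback.

### 3.3 Integration with Existing PTQ Methods

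**Other objectives and grids.** The pieces do not depend on how outputs are scored. One may therefore replace (2) by the undamped error, or by $\|\mathbf X\mathbf w-s\tilde{\mathbf X}\mathbf q\|^2$, where $\mathbf X$ and $\tilde{\mathbf X}$ are the activations of the original and partially quantized models. Only the coefficients in (4) change. Negative scales require one more sweep, on $-\mathbf w$. Integer zero points require one sweep for each of the $L$ shifted grids.

**Qronos.** We use the formulation in [1, Appendix B]. For $\mathbf H=\tilde{\mathbf X}^\top\tilde{\mathbf X}\succ0$, the Qronos objective is a constant plus the squared $\mathbf H$-distance to $\mathbf w^*=\mathbf H^{-1}\tilde{\mathbf X}^\top\mathbf X\mathbf w$. Adding a ridge penalty preserves this form. Steps $i\ge2$ obey (5) with $\mathbf w^*$ in place of $\mathbf w$. The first step quantizes

$$\langle\mathbf u_1,\mathbf w\rangle+\frac{\mathbf u_1^\top\mathbf H(\mathbf w^*-\mathbf w)}{\mathbf u_1^\top\mathbf H\mathbf u_1}.$$

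This number depends only on $\mathbf u_1$, and quantizing it creates at most $L$ pieces. Our proofs need nothing else from the first step, so Theorems 1 and 2 hold for Qronos.

**Other bases and column orders.** A pipeline may prescribe a Hadamard or learned rotation, or reorder its columns. A small diagonal transform then gives a weaker substitute for Theorem 1.

**Proposition 3 (Random rescaling).** *Fix $(\mathbf w,\mathbf H)$ and a column order. Let $\mathbf C$ be diagonal, with independent entries uniform on $[1,1+\delta]$, where $0<\delta\le1$. GPTQ on the equivalent layer $(\mathbf C^{-1}\mathbf w,\mathbf C\mathbf H\mathbf C)$ satisfies*

$$\mathbb EN\le1+6g\sqrt{\bar\kappa}\,D^{3/2}/\delta.$$

## 4 Lower Bounds

We now ask whether randomization is needed, and whether simpler scale rules suffice once it is used.

**Fixed bases.** Error feedback can read the binary digits of $1/s$ and evaluate a Boolean formula on them.

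**Theorem 4 (Hardness without randomization).** *Fix a signed $B$-bit integer grid with $B\ge2$, and fix $\varepsilon\in(0,1)$.*

1. *For every $D\ge6$, some instance has $N\ge2^{D-5}$.*
2. *Given rational $(\mathbf w,\mathbf H)$, it is NP-hard to find $s>0$ with $E(s)\le D^{1-\varepsilon}\inf E$.*
3. *On every instance, a scale whose RTN error is at most twice the RTN infimum satisfies $E(s)\le50g^2\kappa^3D\inf E$.*

*In parts 1 and 2, $\mathbf H$ has $\kappa\le128$, arises from standard damping, and has a strictly decreasing diagonal.*

The last property means that the usual reordering by Hessian diagonal leaves these instances unchanged. Parts 2 and 3 show that, for bounded $B$ and $\kappa$, PiSO attains the best worst-case exponent available in polynomial time, unless P = NP. Theorem 1 avoids this barrier because it optimizes the rotated layer, on which GPTQ makes different decisions.

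**Surrogates after rotation.** Rotation alone does not give the simpler rules a guarantee.

**Proposition 5 (Unbounded surrogate gap).** *Fix a signed integer grid with $B\ge2$ and a finite set $\mathcal C\subset(0,\infty)$. Let $\|\mathbf w\|=1$ and $\mathbf H=\mathbf I+\tau\mathbf w\mathbf w^\top$. With probability tending to one as $D\to\infty$, a Haar rotation has all of the following properties as $\tau\to\infty$:*

1. *$\inf_sE(s)$ stays bounded.*
2. *$E(c\|\mathbf U\mathbf w\|_\infty)\to\infty$ for every $c\in\mathcal C$.*
3. *$E(s_\tau)\to\infty$ whenever the RTN error of $s_\tau$ is within $1$ of the RTN infimum.*

On these same instances, Theorem 1 bounds the expected cost of the exact sweep independently of $\tau$.

## 5 Conclusion

Selecting a single scale for GPTQ is NP-hard, even approximately. After a Haar rotation, it can be done exactly in expected polynomial time for every layer. Under standard damping, error correction then increases the expected number of pieces by at most a logarithmic factor over RTN.

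**Limitations and future work.** Theorem 1 assumes a Haar rotation independent of $(\mathbf w,\mathbf H)$ and a column order fixed in advance. Whether a randomized Hadamard transform suffices without rescaling remains open. Theorem 2 is exponential in the number of groups. Proposition 5 uses ill-conditioned Hessians, and we have not measured the gain on trained models. The sweep costs more than PiSO, and for short scale formats it may be cheaper to try every representable scale. Our upper bounds hold at every scale precision, while the hardness result needs scales with many digits.

## Appendix A Implementation Details

**Algorithm 1.** The inputs are $\mathbf w,\mathbf H,\mathbf F,\mathbf v$ for the transformed layer.

1. Start with the piece $(0,\infty)$, an empty prefix, and an accumulator $\mathbf f=\mathbf 0\in\mathbb R^D$.
2. For $i=1,\dots,D$:
   - Split each piece according to the value $q_i=\lfloor v_i/s-f_i\rceil$, assigning endpoints by the tie rule. Each child inherits $\mathbf f$ and extends the prefix.
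   - Let $b$ be the largest power of two dividing $i$. For every piece and every $i<k\le\min(i+b,D)$, add $\sum_{j=i-b+1}^iF_{kj}q_j$ to $f_k$.
3. Compute $\alpha$ and $\beta$ for every piece. If $\beta>0$, clamp $\alpha/\beta$ to the closure of the piece. Otherwise the error is constant, and any point of the piece will do.
4. Return the candidate with the smallest value of (4), preferring one that belongs to its piece. If it is an excluded endpoint, move it inwards within the requested tolerance.

**Correctness.** For $j<k$, the term $F_{kj}q_j$ is added exactly once. This happens at the index in $[j,k-1]$ divisible by the highest power of two. Hence step 2 implements (1). The pieces partition $(0,\infty)$, and the infimum of (4) on a piece equals its minimum on the closure.

**Cost.** Splitting and copying cost $O(ND)$. The accumulator updates are a dyadic form of the batched updates in [2]. For each power of two $b\le D$, they amount to at most $D/b$ products of a $b\times b$ matrix with a matrix of at most $N$ columns. Their total cost is

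$$\sum_b\frac Db\Big(\frac Nb+1\Big)O(b^\omega)=O\big((N+D)D^{\omega-1}\big).$$

Multiplying $\mathbf H$ by the matrix of all code vectors performs step 3 within the same bound.

## Appendix B Proofs

### B.1 A random direction meets few thresholds

**Lemma B.1.** *Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^n$, with $n\ge3$. Fix vectors $\mathbf x,\mathbf b_1,\dots,\mathbf b_K$ and a number $c\ge0$. Put*

$$b=\sum_k\|\mathbf b_k\|,\qquad\rho=c+\sum_k|\langle\mathbf u,\mathbf b_k\rangle|.$$

*(a) For every separated set $\mathbb M$,*

$$\mathbb E\,\#\{m\in\mathbb M:|\langle\mathbf u,\mathbf x\rangle-m|\le\rho\}\le8c+24b/\sqrt n.$$

*(b) If $\mathbf x\ne\mathbf0$, then for every real $m$,*

$$\Pr\big(|\langle\mathbf u,\mathbf x\rangle-m|\le\rho\big)\le(2b+c\sqrt n)/\|\mathbf x\|.$$

*Proof.* Choose a unit vector $\hat{\mathbf x}$ with $\mathbf x=\|\mathbf x\|\hat{\mathbf x}$. Write $\mathbf u=z\hat{\mathbf x}+\sqrt{1-z^2}\,\mathbf u'$, where $\mathbf u'$ is uniform on the unit sphere of $\hat{\mathbf x}^\perp$ and independent of $z$.

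A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$. We may therefore take $z=YZ$, with $Y,Z,\mathbf u'$ independent. Here $Z$ is uniform on $[-1,1]$, and $Y$ is distributed as the norm of three coordinates of $\mathbf u$. We have $\mathbb EY\le\sqrt{3/n}$. Also, $\mathbb E[1/Y]$ is twice the density of $z$ at zero, so

$$\mathbb E[1/Y]=\frac{2\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\le\sqrt{n-1}.$$

Let $W=\sum_k|\langle\mathbf u',\mathbf b_k\rangle|$. Then $\mathbb EW\le b/\sqrt{n-1}$, and $\rho\le\rho':=c+bY+W$. Condition on $(Y,\mathbf u')$. Now $\rho'$ is fixed, and $\langle\mathbf u,\mathbf x\rangle$ is uniform on $[-A,A]$, where $A=Y\|\mathbf x\|$.

For (b), the conditional probability is at most $\rho'/A$. Since $W$ and $Y$ are independent,

$$\mathbb E\frac{\rho'}A=\frac{b+(c+\mathbb EW)\,\mathbb E[1/Y]}{\|\mathbf x\|}\le\frac{2b+c\sqrt n}{\|\mathbf x\|}.$$

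For (a), the conditional expected count is at most $8\rho'$ in each of three cases.

- If $\rho'\ge1/4$, the count is at most $2\rho'+1\le6\rho'$.
- If $\rho'<1/4$ and $A<1/4$, the count is zero, because $|m|\ge1/2$.
- If $\rho'<1/4\le A$, only points with $|m|\le A+1/4$ can be counted. There are at most $2A+3/2\le8A$ of them, and each is counted with probability at most $\rho'/A$.

Finally, $\mathbb E\rho'\le c+(\sqrt3+\sqrt{3/2})\,b/\sqrt n\le c+3b/\sqrt n$. ∎

### B.2 Additive growth of the number of pieces

Define $\chi_i=\sqrt{D/n_i}\,\|\mathbf P_i\|\ge1$ and $\bar\chi_i=\min\{g\chi_i,L^D\}$. Both are determined by $\mathbf u_1,\dots,\mathbf u_{i-1}$.

**Lemma B.2.** *Under a Haar rotation, $\mathbb EN\le4+108\sum_{i=1}^D\mathbb E\bar\chi_i$.*

*Proof.* Fix $i$ and condition on $\mathbf u_1,\dots,\mathbf u_{i-1}$. This fixes all pieces at level $i-1$. Put $n=n_i$, $\mathbf a=\mathbf P_i\mathbf w$ and $r=g\sqrt D\,\|\mathbf P_i\|$. On a piece $J$, equation (5) reads

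$$y_i=\langle\mathbf u_i,\ \mathbf a/s-\mathbf b_J\rangle,\qquad\mathbf b_J=\mathbf P_i\sum_{j<i}q_j\mathbf u_j,\qquad\|\mathbf b_J\|\le r.$$

The vectors $\mathbf a$ and $\mathbf b_J$ lie in $V_i$, and $\mathbf u_i$ is uniform on its unit sphere. If $\mathbf a=\mathbf0$, no piece splits. Otherwise, suppose first that $n\ge3$. We bound (3) on each side of $s_*=\|\mathbf a\|/(2r)$.

*Scales $s\ge s_*$.* In the variable $t=1/s$, let the part of $J$ in this range have center $t_J$ and half-length $h_J$. Then $\sum_Jh_J=r/\|\mathbf a\|$. If $y_i=m$ somewhere on this part, then

$$|\langle\mathbf u_i,t_J\mathbf a-\mathbf b_J\rangle-m|\le|\langle\mathbf u_i,h_J\mathbf a\rangle|.$$

By Lemma B.1(a), the expected number of such pairs $(J,m)$ is at most

$$\sum_J\frac{24h_J\|\mathbf a\|}{\sqrt n}=24g\chi_i.$$

*Scales $s<s_*$.* Now let the part of $J$ in this range have center $s_J$ and half-length $h_J$ in the variable $s$. Then $\sum_Jh_J=\|\mathbf a\|/(4r)$. The equation $y_i=m$ says that $\langle\mathbf u_i,\mathbf a-s\mathbf b_J\rangle=sm$. It implies

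$$|\langle\mathbf u_i,\mathbf a-s_J\mathbf b_J\rangle-s_Jm|\le gh_J+|\langle\mathbf u_i,h_J\mathbf b_J\rangle|.$$

We have $\|\mathbf a-s_J\mathbf b_J\|\ge\|\mathbf a\|/2$ and $g\sqrt n\le r$. By Lemma B.1(b), this event has probability at most $6rh_J/\|\mathbf a\|$. Summing over $J$ gives $3/2$. Summing over the at most $2g$ midpoints gives $3g$.

The conditional expectation of $N_i-N_{i-1}$ is thus at most $27g\chi_i$. It is also at most $L^D$, so

$$\mathbb E[N_i-N_{i-1}]\le27\,\mathbb E\bar\chi_i\qquad(i\le D-2).$$

For $i=1$ this already follows from $N_1\le L$, which covers the first step of Qronos.

*The last two steps.* Let $n\le2$ and $v=\langle\mathbf u_i,\mathbf a\rangle$. If $v=0$, no piece splits. Otherwise $y_i=m$ requires $t|v|\le r+g\le2r$. The part of a piece in this range, of length $\ell$ in $t$, meets at most $1+\ell|v|$ midpoints. Hence $N_i\le2N_{i-1}+2r$. Since $2r\le3g\chi_i$ and $N_i\le L^D$, we obtain $N_i\le2N_{i-1}+3\bar\chi_i$.

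Thus $N\le4N_{D-2}+6\bar\chi_{D-1}+3\bar\chi_D$, and taking expectations proves the lemma. ∎

### B.3 Norms of the random projectors

We use the following result [18, Theorem 10.6]. Let $\mathbf A\in\mathbb R^{D\times D}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $k,p\ge2$ with $k+p\le D$, and let $\boldsymbol\Omega$ be a $D\times(k+p)$ standard Gaussian matrix. The orthogonal projector $\boldsymbol\Pi$ onto the range of $\mathbf A\boldsymbol\Omega$ satisfies

$$\mathbb E\|(\mathbf I-\boldsymbol\Pi)\mathbf A\|\le\Big(1+\sqrt{\tfrac k{p-1}}\Big)\sigma_{k+1}+\frac{e\sqrt{k+p}}p\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}. \tag{6}$$

**Lemma B.3.** *Let $n=n_i$. For every $\mathbf H\succ0$:*

*(a) $\|\mathbf P_i\|\le\sqrt\kappa$.*

*(b) $\mathbb E\|\mathbf P_i\|\le10\sqrt{\bar\kappa D/n}$.*

*(c) $\|\mathbf P_i\|\le1+\sqrt{nD}\,Z_i$ for a random variable $0\le Z_i\le\sqrt\kappa$ with $\Pr(Z_i>x)\le21/x$ for all $x>0$.*

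*Proof.* Let $\boldsymbol\Pi$ be the Euclidean projector onto $\mathbf H^{1/2}V_i$. Then $\mathbf P_i=\mathbf H^{-1/2}\boldsymbol\Pi\mathbf H^{1/2}$, which gives (a).

For (b), note that $V_i$ is distributed as the range of a $D\times n$ Gaussian matrix. If $n\ge4$, apply (6) with $\mathbf A=\mathbf H^{1/2}$, $k=\lfloor n/2\rfloor$ and $p=\lceil n/2\rceil$. Since $\sigma_{k+1}^2\le2\operatorname{tr}\mathbf H/n$,

$$\mathbb E\|(\mathbf I-\boldsymbol\Pi)\mathbf H^{1/2}\|\le(2+\sqrt2+2e)\sqrt{\operatorname{tr}\mathbf H/n}\le9\sqrt{\operatorname{tr}\mathbf H/n}.$$

For $n\le3$, the same bound follows from $\|\mathbf H\|\le\operatorname{tr}\mathbf H$. Therefore $\mathbb E\|\mathbf I-\mathbf P_i\|\le9\sqrt{\bar\kappa D/n}$, and (b) follows.

For (c), take $Z_1=0$, since $\mathbf P_1=\mathbf I$. For $i\ge2$, let $\mathbf T$ be the $n\times(D-n)$ matrix with entries $T_{ab}=\langle\mathbf u_a,\mathbf P_i\mathbf u_b\rangle$, where $b<i\le a$. As $\mathbf P_i$ is the identity on $V_i$, we have $\|\mathbf P_i\|\le1+\|\mathbf T\|_F$. Put $Z_i=\|\mathbf T\|_F/\sqrt{nD}$, which is at most $\|\mathbf P_i\|\le\sqrt\kappa$.

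We first bound one entry of $\mathbf T$. Let $\Phi(\mathbf x,\mathbf y)=\mathbf x^\top\mathbf H(\mathbf I-\mathbf P_{i+1})\mathbf y$, with $\mathbf P_{D+1}=\mathbf0$. This symmetric form is positive definite on $V_{i+1}^\perp$. One Gram–Schmidt step in the $\mathbf H$-inner product gives

$$\mathbf P_i\mathbf x=\mathbf P_{i+1}\mathbf x+\frac{\Phi(\mathbf u_i,\mathbf x)}{\Phi(\mathbf u_i,\mathbf u_i)}(\mathbf I-\mathbf P_{i+1})\mathbf u_i.$$

Since $\mathbf u_i\perp V_{i+1}$, it follows that $T_{i,i-1}=\Phi(\mathbf u_i,\mathbf u_{i-1})/\Phi(\mathbf u_i,\mathbf u_i)$.

Condition on all rows except $\mathbf u_{i-1}$ and $\mathbf u_i$. This fixes $\Phi$ and the plane spanned by these two rows. Let $\mu_1\ge\mu_2>0$ be the eigenvalues of $\Phi$ on this plane. The angle $\vartheta$ between $\mathbf u_i$ and a first eigenvector is uniform, and

$$|T_{i,i-1}|=\frac{(\mu_1-\mu_2)|\sin\vartheta\cos\vartheta|}{\mu_1\cos^2\vartheta+\mu_2\sin^2\vartheta}\le|\tan\vartheta|.$$

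Hence $\Pr(|T_{i,i-1}|>x)\le2/(\pi x)$, whatever $\mathbf H$ is.

Next, rotate the first $i-1$ rows among themselves, and the last $n$ rows among themselves. This preserves both the Haar law and $\mathbf P_i$. So $T_{i,i-1}$ has the law of $\boldsymbol\xi^\top\mathbf T\boldsymbol\xi'$, where $\boldsymbol\xi,\boldsymbol\xi'$ are uniform unit vectors, independent of each other and of $\mathbf T$.

Given $\mathbf T$, this variable has second moment $\sigma^2=\|\mathbf T\|_F^2/(n(D-n))\ge Z_i^2$. Its fourth moment is at most

$$\frac3{n^2}\,\mathbb E_{\boldsymbol\xi'}\|\mathbf T\boldsymbol\xi'\|^4\le9\sigma^4.$$

Here we used $\mathbb E\langle\boldsymbol\xi,\mathbf y\rangle^4\le3\|\mathbf y\|^4/n^2$, and then its analogue for $\boldsymbol\xi'$ with Minkowski's inequality over the rows of $\mathbf T$. By the Paley–Zygmund inequality, $|\boldsymbol\xi^\top\mathbf T\boldsymbol\xi'|\ge\sigma/2$ with conditional probability at least $1/16$. Therefore

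$$\Pr(Z_i>x)\le16\Pr(|T_{i,i-1}|>x/2)\le\frac{64}{\pi x}\le\frac{21}x.\qquad∎$$

### B.4 Proof of Theorem 1

We insert Lemma B.3 into Lemma B.2, using $\sum_{n\le D}\sqrt{D/n}\le2D$. Parts (a) and (b) give, respectively,

$$\sum_i\mathbb E\bar\chi_i\le2gD\sqrt\kappa,\qquad\sum_i\mathbb E\bar\chi_i\le10g\sqrt{\bar\kappa}\,D(1+\ln D).$$

For the other two bounds, let $x_0=\min\{\sqrt\kappa,L^D\}\ge1$. By part (c),

$$\bar\chi_i\le g\sqrt{D/n_i}+gD\min\{Z_i,x_0\},\qquad\mathbb E\min\{Z_i,x_0\}\le1+21\ln x_0.$$

Hence $\sum_i\mathbb E\bar\chi_i\le2gD+gD^2(1+21\ln x_0)$. Since $\ln x_0=\min\{\tfrac12\ln\kappa,\,D\ln L\}$, all four bounds follow. Appendix A proves the algorithmic statements. ∎

### B.5 Proof of Theorem 2

Fix a prefix of level indices $\ell_1,\dots,\ell_{i-1}$. The number rounded at step $i$ is $\langle\mathbf u_i,\mathbf x(\theta)\rangle$, where

$$\mathbf x(\theta)=\mathbf P_i\Big(\mathbf w-\sum_{j<i}c_{j,\ell_j}(\theta)\mathbf u_j\Big)$$

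is affine in $\theta$. The parameters producing a given prefix thus form a convex cell, described by strict and weak linear inequalities. Testing the $L$ extensions of each feasible prefix enumerates all cells. On a final cell the error is a convex quadratic, which we minimize over the closure. This proves the algorithmic claim.

Let $S=\sum_i\chi_i$. We show that, for every $\gamma>0$,

$$\mathbb E\big[N\,\mathbf 1\{S\le\gamma\}\big]\le L^3e^K\Big(1+\frac{32\gamma R}{\sqrt K\,\Delta}\Big)^K. \tag{7}$$

Put $h=\sqrt K/(32\gamma)$, and cover $\Theta$ by at most $(1+R/(h\Delta))^K$ cubes of side $h\Delta$. Fix one such cube $Q$ and a point $\theta^\circ\in Q\cap\Theta$. Let $M_i$ count the prefixes of length $i$ that occur on $Q\cap\Theta$.

Take $2\le i\le D-2$, and condition on the first $i-1$ rows. For each prefix, the gradient assumption and Cauchy–Schwarz show that the vectors $\mathbf b_k=\partial_k\mathbf x$ satisfy $\sum_k\|\mathbf b_k\|\le\sqrt{KD}\,\|\mathbf P_i\|$.

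Suppose the prefix has $r+1$ extensions on $Q\cap\Theta$. By convexity, at least $r$ midpoints $m(\theta)$ equal $\langle\mathbf u_i,\mathbf x(\theta)\rangle$ somewhere in $Q\cap\Theta$. Each of them satisfies

$$\left|\Big\langle\mathbf u_i,\frac{\mathbf x(\theta^\circ)}\Delta\Big\rangle-\frac{m(\theta^\circ)}\Delta\right|\le h+\sum_k|\langle\mathbf u_i,h\mathbf b_k\rangle|.$$

The numbers $m(\theta^\circ)/\Delta$ form a separated set. By Lemma B.1(a), the conditional expectation of $r$ is at most

$$8h+24h\sqrt K\,\chi_i\le K\chi_i/\gamma.$$

Consequently, $M_i\big/\prod_{j=2}^i(1+K\chi_j/\gamma)$ is a nonnegative supermartingale for $1\le i\le D-2$, starting from $M_1\le L$. On the event $S\le\gamma$, its denominator is at most $e^K$. Since $M_D\le L^2M_{D-2}$, we get $\mathbb E[M_D\mathbf1\{S\le\gamma\}]\le L^3e^K$. Summing over the cubes proves (7).

By Lemma B.3(a), $S\le2D\sqrt\kappa$ always, which gives the first bound. By Lemma B.3(c), with probability at least $1-\delta$ every $Z_i$ is at most $21D/\delta$. On that event,

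$$S\le2D+D\sum_iZ_i\le23D^3/\delta.$$

Markov's inequality applied to (7), with $\gamma=23D^3/\delta$, gives the second bound. ∎

### B.6 Proof of Proposition 3

Let $c_1,\dots,c_D$ be the diagonal entries of $\mathbf C$, and let $t=1/s$. The triangular factor of $\mathbf C\mathbf H\mathbf C$ is $\mathbf C^{-1}\mathbf F\mathbf C$. So step $i$ meets the midpoint $m$ exactly when

$$\psi(t):=tv_i-\sum_{j<i}F_{ij}c_jq_j=c_im.$$

Condition on $c_1,\dots,c_{i-1}$, which fixes $\psi$ and the existing pieces. If $v_i=0$, no piece splits. Otherwise the equation requires $t|v_i|\le2g\|\mathbf F_{i,:}\|_1$. Within this range, the images of the pieces under $\psi$ are intervals of total length $2g\|\mathbf F_{i,:}\|_1$.

The mean counting measure of the points $c_im$ has density $\sum1/(\delta|m|)$ at $y$, where the sum runs over midpoints with $y/m\in[1,1+\delta]$. If the smallest of these has absolute value $m_0\ge1/2$, there are at most $1+\delta m_0$ of them. The density is therefore at most $3/\delta$. By (3),

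$$\mathbb EN\le1+\frac{6g}\delta\sum_i\|\mathbf F_{i,:}\|_1\le1+\frac{6gD}{\delta}\|\mathbf F\|_F.$$

The pivot $\Lambda_i$ is the minimum of $\|\mathbf x\|_{\mathbf H}^2$ subject to $x_i=1$ and $x_j=0$ for $j<i$. Hence $\Lambda_i\ge\lambda_{\min}(\mathbf H)$. Since $\operatorname{tr}\mathbf H=\sum_i\Lambda_i\|\mathbf F_{i,:}\|^2$, we have $\|\mathbf F\|_F^2\le\bar\kappa D$. ∎

### B.7 Proof of Theorem 4

The reduction uses two classical mechanisms from signal processing: successive-approximation conversion, and the dead band of a rounded recursive filter.

**Construction.** Take a 3-CNF formula with $\nu$ variables and $\mu$ clauses, and let $p=\nu+\mu$. For an integer $T\ge1$, put $\eta=1/(96p)$ and $\zeta=\eta/T$. We specify $\mathbf v$ and $\mathbf F=\mathbf I-\mathbf A$ by listing the inputs (1) in processing order, with $t=1/s$.

| Coordinates | Rounding input |
|---|---|
| one constant, with code $q_0$ | $t$ |
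| digits $j=1,\dots,\nu$ | $\frac t2-\frac\zeta2\big(2^{-j}q_0+\sum_{1\le l<j}2^{-l}q_l\big)$ |
| one for each clause $c$ | $\frac t2+\eta\big(\frac{q_0}2-\sigma_c\big)$ |
| one output | $\frac t2+\eta\big(\sum_cq_c-\frac{q_0}2\big)$ |
| a chain of length $T$ | $\frac23$ times the preceding code |
| $T$ low anchors | $t$ |
| $T$ high anchors | $(g-1)t$ |

Here $\sigma_c$ is the sum of $q_j$ over the positive literals of clause $c$ and of $q_0-q_j$ over its negative literals. The dimension is $D=3T+p+2$.

The chain entries of $\mathbf A$ form a matrix of norm $2/3$. The absolute values of all other entries sum to at most $8p\eta=1/12$. Thus $\|\mathbf A\|\le3/4$.

Choose equally spaced, strictly decreasing numbers $d_j\in[1,8/7]$, one for each coordinate. Working backwards, define

$$\Lambda_j=d_j-\sum_{i>j}\Lambda_iA_{ij}^2.$$

Since $\sum_iA_{ij}^2\le9/16$, induction gives $7/16\le\Lambda_j\le d_j$. Set $\mathbf H=\mathbf F^\top\boldsymbol\Lambda\mathbf F$ and $\mathbf w=\mathbf F^{-1}\mathbf v$. These are rational and computable in time polynomial in $D$.

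The diagonal of $\mathbf H$ is $(d_j)$. Its eigenvalues lie in $[7/256,\,7/2]$, so $\kappa\le128$. Let $\lambda=\operatorname{tr}\mathbf H/(101D)\le8/707<7/512$. Then $\mathbf H_0=\mathbf H-\lambda\mathbf I\succeq\mathbf H/2$, and standard damping of $\mathbf H_0$ returns $\mathbf H$. In particular, scoring with $\mathbf H_0$ would change all errors by at most a factor of $2$.

**Behavior for $|t-1|<\eta$.** In this range $q_0=1$. By induction, all digit, clause and output inputs lie in $(0,1)$. Each of their codes is therefore $1$ if the input exceeds $1/2$, and $0$ otherwise.

Read the digit codes as a truth assignment. A clause code is $1$ exactly when $\sigma_c=0$, that is, when the clause is violated. The output code is $1$ exactly when some clause is violated. Every chain code equals the output code. Its residual has absolute value $1/3$ if that code is $1$, and is $0$ otherwise.

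Given $\mathbf x\in\{0,1\}^\nu$, take

$$t=1+\zeta\Big(\sum_j2^{-j}x_j+2^{-\nu-1}\Big).$$

Induction on $j$ shows that the digit codes equal $\mathbf x$. Thus $N\ge2^\nu$. Taking $\mu=0$ and $T=1$ proves part 1.

**The gap.** Suppose $\mathbf x$ satisfies the formula, and use this value of $t$. The chain residuals vanish. Each anchor residual has absolute value at most $g\zeta$, and each of the other $p+2$ residuals at most $1/2$. As $s<1$, equation (2) gives $E(s)\le2g^2p$.

Suppose instead that the formula is unsatisfiable. There are three cases.

- If $|t-1|<\eta$, the chain contributes at least $\frac14\cdot\frac7{16}\cdot\frac T9$ to $E(s)$.
- If $t\le1-\eta$, then $s\ge1+\eta$, and every low anchor has $s|y_i-q_i|=\operatorname{dist}(1,s\mathbb G)\ge\eta$.
- If $t\ge1+\eta$, then $s\le1-\eta/2$, and every high anchor has $s|y_i-q_i|=\operatorname{dist}(g-1,s\mathbb G)\ge\eta/2$.

In every case, $E(s)\ge T\eta^2/10$. The ratio between the two bounds is $\Omega(T/p^3)$, since $g$ is fixed. With $T=p^{\lceil4/\varepsilon\rceil}$, we have $D^{1-\varepsilon}=O(T/p^4)$. For large $p$, evaluating $E$ at a $D^{1-\varepsilon}$-approximate scale therefore decides satisfiability. This proves part 2.

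**The matching upper bound.** Let $E_{\mathrm R}$ be the RTN error. At each scale RTN minimizes the Euclidean error, so $\inf E_{\mathrm R}\le\kappa\inf E$. It suffices to prove that $E(s)\le25g^2\kappa^2D\,E_{\mathrm R}(s)$ for every $s$.

Let $\mathbf r=\lfloor\mathbf w/s\rceil$ and $d=\|\mathbf w/s-\mathbf r\|$. Since $\Lambda_i\ge\lambda_{\min}(\mathbf H)$, we have $\|\mathbf F\|\le\sqrt\kappa$.

If $d<1/(2\sqrt\kappa)$, every entry of $\mathbf F(\mathbf w/s-\mathbf r)$ has absolute value below $1/2$. Induction in (1) then gives $\mathbf q=\mathbf r$. Otherwise,

$$\|\mathbf w/s-\mathbf q\|\le d+2g\sqrt D\le5g\sqrt{\kappa D}\,d.$$

Squaring and passing to $\mathbf H$-norms costs one more factor of $\kappa$. This proves part 3. ∎

### B.8 Proof of Proposition 5

The vector $\mathbf z=\mathbf U\mathbf w$ is uniform on the sphere. The error of codes $\mathbf q$ at scale $s$ is

$$\|\mathbf z-s\mathbf q\|^2+\tau\big(1-s\langle\mathbf z,\mathbf q\rangle\big)^2. \tag{8}$$

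*Part 1.* Take $s=1/|z_D|$, and let $S_i=\sum_{j\ge i}z_j^2$. As long as all earlier codes are zero, minimizing (8) over the remaining coordinates gives

$$y_i=\frac{1+\tau}{1+\tau S_i}\,z_i|z_D|.$$

For $i<D$, we have $|y_i|\le|z_iz_D|/S_i<1/2$ almost surely, so $q_i=0$. Also, $y_D\to\operatorname{sign}z_D$ as $\tau\to\infty$. For large $\tau$ we thus have $s\langle\mathbf z,\mathbf q\rangle=1$, and (8) does not depend on $\tau$.

*Part 2.* For fixed $c$, $i$ and $\mathbf q$, the event $c|z_i|\langle\mathbf z,\mathbf q\rangle=1$ has probability zero, because the polynomials $\pm cz_i\langle\mathbf z,\mathbf q\rangle-\|\mathbf z\|^2$ are nonzero. There are finitely many $\mathbf q$. So, almost surely, $E\to\infty$ uniformly on a neighborhood of each scale $c|z_i|$, for $c$ in any fixed finite set. This proves part 2. It also applies to the RTN transition scales $|z_i|/|m|$, with $m\in\mathbb M$.

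*Part 3.* Let $f(s)=s\langle\mathbf z,\lfloor\mathbf z/s\rceil\rangle$, and suppose that $\sup f<1$. Under RTN, the first term of (8) lies in $[0,1]$. Hence $f(s_\tau)\to\sup f$. On each RTN piece, $f$ is either zero or linear and strictly increasing, and $\sup f>0$. So the distance from $s_\tau$ to the set of transition scales tends to zero. The previous paragraph gives $E(s_\tau)\to\infty$.

It remains to show that $\Pr(\sup f<1)\to1$ as $D\to\infty$. Write $\mathbf z=\boldsymbol\xi/\|\boldsymbol\xi\|$ with $\boldsymbol\xi$ standard Gaussian, and put $\gamma=1/(s\|\boldsymbol\xi\|)$. Then

$$f=\frac1{\|\boldsymbol\xi\|^2}\sum_i\frac{\xi_i\lfloor\gamma\xi_i\rceil}\gamma.$$

Each summand is at most $2\xi_i^2\,\mathbf1\{|\xi_i|\ge1/(2\gamma)\}$, and also at most $g|\xi_i|/\gamma$. By the law of large numbers, with probability tending to one, $f<1/2$ for all $\gamma$ outside a fixed compact interval in $(0,\infty)$.

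On that interval, $\xi_i\lfloor\gamma\xi_i\rceil$ is monotone in $\gamma$. Its mean is the continuous function $\sum_{m\in\mathbb M}\varphi(m/\gamma)$, where $\varphi$ is the standard normal density. Hence $f$ converges uniformly in probability to

$$\frac1\gamma\sum_{m\in\mathbb M}\varphi(m/\gamma)\le\frac1\gamma\sum_{m\in\mathbb Z+1/2}\varphi(m/\gamma)=\sum_{k\in\mathbb Z}(-1)^ke^{-2\pi^2k^2\gamma^2}<1.$$

The equality is Poisson summation, and the last step is the alternating series bound. By continuity, the limit is bounded away from $1$ on the compact interval. ∎
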